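# Size of the intermediate contexts in variable selection with local congruences

Claude

*Autonomous unpublished manuscript*

**Abstract.** In formal concept analysis, an attribute reduction can be complemented with a local congruence, which groups the concepts into convex sublattices. Aragón, Medina and Ramírez-Poussa obtain a context for the resulting quotient by removing the grouped concepts one at a time. We study how large the intermediate contexts must be. We construct datasets of polynomial size, with $n$ selected attributes, whose reduced lattice and quotient both have contexts with at most $n$ objects and $n$ attributes. If the greatest concept of each class is kept, every order of removal passes through a context of size $2^{n-o(n)}$. This exponent is asymptotically optimal. We also prove that, for every finite context, other representatives of the classes, defined from the quotient, admit an order in which the size stays below or equal to twice the sum of the initial and final sizes.

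## 1. Introduction

Variables are selected from a dataset in order to make it easier to handle. A selection method should therefore be judged by the size of the tables that it builds along the way, as well as by its output.

In Formal Concept Analysis (FCA) [8], the dataset is a context, and selecting attributes partitions its concept lattice. The classes of this partition need not be sublattices. Aragón, Medina and Ramírez-Poussa studied when they are [2], and introduced local congruences to enlarge them into convex sublattices [1].

In [3], the same authors ordered the resulting quotient by means of the greatest elements of the classes. They also gave two algorithms. The first removes a join-irreducible concept by modifying the objects, and the second removes a meet-irreducible concept by modifying the attributes. Each is designed to alter the context as little as possible. A context for the quotient is obtained by applying them repeatedly to the grouped concepts. In the examples of [3], the concept kept from each class is the greatest one.

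This paper determines how far that procedure can be improved, measuring a context by its number of objects plus its number of attributes. We give datasets of polynomial size, with $n$ selected attributes, for which the smallest initial context has size $2n$ and the smallest final one has size $2n-2$. As long as the greatest concepts are kept, some intermediate context has size $2^{n-o(n)}$. This holds for every order of removal and for every way of computing the contexts. It remains true if each step may remove any number of concepts by rewriting only the objects or only the attributes. Size $2^{n+1}$ is always enough, so the exponent is asymptotically optimal.

The obstacle lies in the choice of representatives. We prove that, for every finite context, one concept can be chosen from each class so that a suitable order of removal needs at most twice the sum of the initial and final sizes.

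Among related works, Felde and Koyda [6] characterized intervals whose removal leaves a sublattice, and Koyda and Stumme [10] studied the contraction of intervals. Kwuida, Kuitché and Temgoua [11] showed that merging two attributes can create exponentially many concepts. We know of no earlier bound on the intermediate contexts of [3]. The model for our question is a result of Takata [12] on a different problem: the sequential method for listing minimal hitting sets can be superpolynomial under every ordering.

Section 2 fixes the notation. Section 3 defines removal sequences and constructs contexts with a prescribed least local congruence. Section 4 proves the lower and upper bounds, and Section 5 discusses their scope.

## 2. Preliminaries

We need a few notions from FCA, from lattice theory and from the theory of local congruences. All sets are finite.

### 2.1. Formal concept analysis

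A *context* $(A,B,R)$ consists of attributes $A$, objects $B$ and a relation $R\subseteq A\times B$. For $X\subseteq B$, the set $X^\uparrow$ consists of the attributes shared by all objects of $X$. For $Y\subseteq A$, the set $Y^\downarrow$ consists of the objects having all attributes of $Y$. We identify each concept with its extent. Thus the *concept lattice* $\mathcal C(A,B,R)$ is the family of sets $Y^\downarrow$ ordered by inclusion, and its meets are intersections.

Given $D\subseteq A$, put $X^{\uparrow_D}=X^\uparrow\cap D$. Two concepts $X_1,X_2$ are related by $\rho_D$ if $X_1^{\uparrow_D}=X_2^{\uparrow_D}$.

**Proposition 1** (see [3, Sections 2.1 and 3.1]). *The $\rho_D$-class of a concept $X$ has greatest element $X^{\uparrow_D\downarrow}$. These greatest elements are exactly the concepts of the context $(D,B,R_{|D\times B})$.*

We write $L=\mathcal C(D,B,R_{|D\times B})$ for this *reduced lattice* and $\bot$ for its least element. The least concept of $\mathcal C(A,B,R)$ is $\rho_D$-related to $\bot$.

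### 2.2. Lattice theory

A subset of a lattice is *join-dense* if every element is a join of members of it. It is *join-closed* if it contains the join of each of its subsets, including the empty one. The meet versions are dual.

Every poset $Q$ is join-dense and meet-dense in its Dedekind–MacNeille completion $\mathrm{DM}(Q)$. Every finite lattice in which $Q$ is both join-dense and meet-dense is isomorphic to $\mathrm{DM}(Q)$ [4, Chapter 7]. Let $\mathcal J(Q)$ and $\mathcal M(Q)$ be the sets of join-irreducible and meet-irreducible elements of $\mathrm{DM}(Q)$. By density, both are subsets of $Q$.

**Definition 2.** The *size* of a poset $Q$ is $s(Q)=|\mathcal J(Q)|+|\mathcal M(Q)|$.

A context whose concept lattice is isomorphic to $\mathrm{DM}(Q)$ has at least $|\mathcal J(Q)|$ objects and $|\mathcal M(Q)|$ attributes. Equality holds once repeated and reducible objects and attributes are discarded [8, Chapter 1].

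**Lemma 3.** *Let $p,p'\in Q$ with $p\not\le p'$. If every element of $Q$ strictly below $p$ is below or equal to $p'$, then $p\in\mathcal J(Q)$. The dual statement holds for $\mathcal M(Q)$.*

*Proof.* Otherwise $p$ is a join of strictly smaller elements of $\mathrm{DM}(Q)$. By density, it is then a join of strictly smaller elements of $Q$, which gives $p\le p'$. ∎

### 2.3. Local congruences

A *local congruence* on a lattice is an equivalence relation whose classes are convex sublattices [1]. In a finite lattice, this means that they are intervals. We write $\delta_D$ for the least local congruence on $\mathcal C(A,B,R)$ containing $\rho_D$.

The quotient by a local congruence $\delta$ is ordered as in [3]. The class of the least concept is the least class, and two other classes are compared by comparing their greatest elements.

## 3. Removal sequences and local congruences

We first define the quantity to be bounded. We then build the contexts used in the lower bound.

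### 3.1. The width of a removal sequence

Let $\delta\supseteq\rho_D$ be a local congruence on $\mathcal C(A,B,R)$. A *block* is the intersection of a $\delta$-class with $L$. Each block is convex in $L$ and, by Proposition 1, contains the greatest element of its class.

A *faithful transversal* is a set $P\subseteq L$ such that $X\mapsto[X]_\delta$ is an order isomorphism from $P$ onto the quotient. By the definition of the quotient order, one faithful transversal is
$$P_\delta=\{\bot\}\cup\{\text{greatest elements of the blocks not containing }\bot\}.$$

**Definition 4.** Let $P\subseteq L$. A *removal sequence* for $P$ is a sequence $L=Q_0,Q_1,\dots,Q_t=P$ in which $P\subseteq Q_i\subseteq L$ and consecutive sets differ in at most one element. Its *width* is $\max_i s(Q_i)$. The least width of a removal sequence for $P$ is denoted by $w(L,P)$.

The sets $Q_i$ need not be lattices, and removed concepts may be restored. Clearly
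$$\max\{s(L),s(P)\}\le w(L,P)\le 2|L|\le 2^{|D|+1}.\tag{1}$$

Each step of the procedure of [3] either deletes an irreducible element from the current lattice, or deletes a reducible one and recovers it by completion. Suppose that $P$ is a lattice, and that a run keeps every element of $P$ and ends with a lattice isomorphic to $P$. By cardinality, the run ends at $P$ itself, so it gives a removal sequence. Hence one of its contexts has at least $w(L,P)$ objects and attributes in total.

### 3.2. The context associated with an up-set

We want a reduced lattice of the form $2^V\times\{0,1,2\}$ in which $(x,1)$ is grouped downwards when $x$ belongs to a given family $F$, and upwards otherwise. The context will be small whenever $F$ has two short descriptions of the following kinds.

**Definition 5.** A *description* of $F\subseteq 2^V$ is a triple $(T,\mathcal G,\Phi)$. Here $\varnothing\ne T\subseteq V$, $\mathcal G\subseteq2^V$, and $\Phi$ is a nonempty set of families of subsets of $V$, with no subset belonging to all these families. For each $x\subseteq V$, the following conditions must be equivalent:

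- (a) $x\in F$;
- (b) $T\subseteq\bigcup\{g\in\mathcal G\mid g\subseteq x\}$;
- (c) there is $\varphi\in\Phi$ such that $x$ meets every member of $\varphi$.

By (b), $F$ is an up-set and $\varnothing\notin F$. Put $\mathcal K=\bigcup\Phi$. We define a context with attributes
$$D=V\cup\{d_1,d_2\},\qquad A=D\cup\{e,e'\}\cup\{f_\kappa\mid\kappa\in\mathcal K\}.$$
Each object $b$ is given a *support* $\sigma(b)\subseteq V$ and a *level* $\lambda(b)\in\{0,1,2\}$. It has the attribute $v\in V$ if and only if $v\notin\sigma(b)$, and it has $d_j$ if and only if $\lambda(b)<j$. Table 1 lists the objects and their remaining attributes.

| object | support | level | has $e$ | has $e'$ | has $f_\kappa$ |
|---|---|---|---|---|---|
| $b_v$, $v\in V$ | $\{v\}$ | 0 | yes | iff $v\notin T$ | iff $v\notin\kappa$ |
| $b_g$, $g\in\mathcal G$ | $g$ | 0 | yes | yes | iff $g\cap\kappa=\varnothing$ |
| $b_e$ | $T$ | 1 | yes | no | iff $T\cap\kappa=\varnothing$ |
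| $b_{e'}$ | $\varnothing$ | 1 | no | yes | yes |
| $b_\varphi$, $\varphi\in\Phi$ | $\varnothing$ | 2 | no | no | iff $\kappa\notin\varphi$ |

*Table 1: The context associated with a description.*

**Proposition 6.** *For this context, $L\cong2^V\times\{0,1,2\}$. Under this isomorphism, the blocks of $\delta_D$ are*

- *$\{(x,0),(x,1)\}$ and $\{(x,2)\}$, for $x\in F$;*
- *$\{(x,0)\}$ and $\{(x,1),(x,2)\}$, for $x\notin F$.*

*The quotient is a Boolean lattice with $|V|+1$ atoms.*

*Proof.* For $X\subseteq B$, let $\pi(X)=(x,\ell)$, where $x$ is the union of the supports of the objects of $X$ and $\ell$ is their largest level. We put $\pi(\varnothing)=(\varnothing,0)$. Then $X^{\uparrow_D}=(V\setminus x)\cup\{d_j\mid j>\ell\}$, so $X^{\uparrow_D\downarrow}$ equals
$$E(x,\ell)=\{b\mid\sigma(b)\subseteq x,\ \lambda(b)\le\ell\}.$$
The objects $b_v$, $b_{e'}$ and $b_\varphi$ show that $\pi(E(x,\ell))=(x,\ell)$ for every pair $(x,\ell)$. This gives the isomorphism.

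The $\rho_D$-class $\Gamma(x,\ell)$ of $E(x,\ell)$ consists of those sets $E(x,\ell)\cap S^\downarrow$, with $S\subseteq A\setminus D$, whose image under $\pi$ is $(x,\ell)$. Every object having $f_\kappa$ has support disjoint from $\kappa$. Hence $f_\kappa$ can belong to such an $S$ only if $x\cap\kappa=\varnothing$, and in that case all objects of $E(x,1)$ have $f_\kappa$. For $\ell\le1$, we may therefore assume $S\subseteq\{e,e'\}$.

Put
$$E'(x)=E(x,0)\cap\{e'\}^\downarrow=\{b_v\mid v\in x\setminus T\}\cup\{b_g\mid g\in\mathcal G,\ g\subseteq x\}.$$
Call $x$ *covered* if $\pi(E'(x))=(x,0)$. By (b), $x\in F$ if and only if $x$ is covered and $T\subseteq x$. We now list the classes.

1. $\Gamma(x,0)$ consists of $E(x,0)$ and, if $x$ is covered, $E'(x)$. It always has a least element.

2. $\Gamma(x,1)$ consists of $E(x,1)$, of $E(x,0)\cup\{b_e\}$ if $T\subseteq x$, and of $E'(x)\cup\{b_{e'}\}$ if $x$ is covered. The choice $S=\{e,e'\}$ is excluded because it leaves no object of level 1. If $x\notin F$, at most one of the last two sets occurs, so the class has a least element. If $x\in F$, both occur. The meet of the class is then $E'(x)$, the least element of $\Gamma(x,0)$.

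3. For $\Gamma(x,2)$, the set $S$ contains neither $e$ nor $e'$. The members of the class are the sets
$$E(x,1)\cup\{b_\varphi\mid\varphi\cap\mathcal S=\varnothing\},$$
where $\mathcal S\subseteq\{\kappa\in\mathcal K\mid\kappa\cap x=\varnothing\}$ and the second term of the union is nonempty. Every such $\mathcal S$ with one element is allowed, because no $\kappa$ belongs to all members of $\Phi$. Thus the meet of the class is
$$E(x,1)\cup\{b_\varphi\mid x\text{ meets every member of }\varphi\}.$$
By (c), this meet lies in $\Gamma(x,2)$ if $x\in F$, and equals $E(x,1)$ otherwise.

The classes of a local congruence are closed under meets. Hence $\delta_D$ merges $\Gamma(x,1)$ with $\Gamma(x,0)$ when $x\in F$, and with $\Gamma(x,2)$ when $x\notin F$. After these mergers, every class has a least and a greatest element, by items 1–3. Every class is also convex, since it is the preimage of an interval under the monotone map $\pi$. The classes are therefore intervals, and no further merger takes place.

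Finally, let $\chi$ be the characteristic function of $F$. Since $\varnothing\notin F$, the set $P_{\delta_D}$ consists of all pairs $(x,\chi(x))$ and $(x,2)$. As $\chi$ is monotone, this poset is isomorphic to $2^V\times\{0,1\}$. ∎

**Example 7.** Let $V=T=\{v\}$ and $F=\mathcal G=\{g\}$ with $g=\{v\}$. Let $\Phi=\{\varphi,\psi\}$ with $\varphi=\{\{v\}\}$ and $\psi=\{\varnothing\}$. The context is shown in Table 2.

| $R$ | $b_v$ | $b_g$ | $b_e$ | $b_{e'}$ | $b_\varphi$ | $b_\psi$ |
|---|---|---|---|---|---|---|
| $v$ | 0 | 0 | 0 | 1 | 1 | 1 |
| $d_1$ | 1 | 1 | 0 | 0 | 0 | 0 |
| $d_2$ | 1 | 1 | 1 | 1 | 0 | 0 |
| $e$ | 1 | 1 | 1 | 0 | 0 | 0 |
| $e'$ | 0 | 1 | 0 | 1 | 0 | 0 |
| $f_{\{v\}}$ | 0 | 0 | 0 | 1 | 0 | 1 |
| $f_\varnothing$ | 1 | 1 | 1 | 1 | 1 | 0 |

*Table 2: Relation of Example 7. The first three attributes are selected.*

The class $\Gamma(\{v\},1)$ contains $\{b_v,b_g,b_e\}$ and $\{b_g,b_{e'}\}$, whose meet $\{b_g\}$ lies in $\Gamma(\{v\},0)$. The class $\Gamma(\varnothing,2)$ contains $\{b_{e'},b_\varphi\}$ and $\{b_{e'},b_\psi\}$, whose meet $\{b_{e'}\}$ lies in $\Gamma(\varnothing,1)$. The six reduced concepts thus form four blocks. ∎

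## 4. Impact of the representatives on the width

We begin with the lower bound for the greatest concepts of the classes. We then extend it to steps that remove many concepts, and finally show that other representatives avoid it.

### 4.1. Keeping the greatest concepts

Fix $k\ge1$ and $m\ge4$. Let $V$ contain pairwise disjoint sets $W_1,\dots,W_m$, each with $2k$ elements, and let $W$ be their union. Let $V\setminus W$ contain $6m$ distinct elements $\alpha_i^c,\beta_i^c,\tau_i^c$, where $1\le i\le m$ and $c\in\{0,1\}$. Any other elements of $V$ are padding. Put $T^c=\{\tau_1^c,\dots,\tau_m^c\}$ and $T=T^0\cup T^1$.

For $x\subseteq V$, write $x_i=x\cap W_i$ and consider two conditions:

- $(\mathrm I_c)$ for every $i$, either $|x_i|\ge k$ or $\alpha_i^c\in x$;
- $(\mathrm{II}_c)$ for some $i$, both $|x_i|>k$ and $\beta_i^c\in x$.

Let $F$ be the family of sets $x\supseteq T$ that satisfy, for each $c\in\{0,1\}$, at least one of $(\mathrm I_c)$ and $(\mathrm{II}_c)$.

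**Lemma 8.** *The family $F$ has a description with $|\mathcal G|\le2m4^k$, $|\Phi|\le m^216^k$ and $|\mathcal K|\le|V|+2m4^k$.*

*Proof.* For all $i$ and $c$, put into $\mathcal G$ the sets
$$\{\tau_i^c,\alpha_i^c\},\qquad\{\tau_i^c\}\cup u,\qquad T^c\cup\{\beta_i^c\}\cup u',$$
where $u,u'\subseteq W_i$, $|u|=k$ and $|u'|=k+1$. Suppose $T\subseteq x$. Then $x$ contains a set of the third kind with index $c$ exactly when $(\mathrm{II}_c)$ holds. The sets of the first two kinds contained in $x$ cover $T^c$ exactly when $(\mathrm I_c)$ holds. This proves that (a) and (b) are equivalent.

Condition $(\mathrm I_c)$ says that $x$ meets all the sets $\{\alpha_i^c\}\cup u'$. Condition $(\mathrm{II}_c)$ says that, for some $i$ and $u'$, it meets all one-element subsets of $\{\beta_i^c\}\cup u'$. For each $c$, this gives $1+m\binom{2k}{k+1}<m4^k$ alternative families.

Let $\Phi$ contain every union of one alternative for $c=0$, one alternative for $c=1$, and the family of one-element subsets of $T$. Add the family $\{\varnothing\}$, which does not affect (c) and ensures that no set is common to all families. Then (a) and (c) are equivalent. The three bounds follow by counting, using $1+\binom{2k}k+\binom{2k}{k+1}\le4^k$. ∎

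Let $L=2^V\times\{0,1,2\}$. Fix $\ell\in\{0,1\}$ and a set $P\subseteq L$ such that
$$(x,\ell)\in P\iff x\notin F,\qquad(x,\ell+1)\in P\iff x\in F.\tag{2}$$
The greatest elements of the blocks in Proposition 6 satisfy (2) with $\ell=0$. Their least elements satisfy it with $\ell=1$.

For $P\subseteq Q\subseteq L$, define
$$\mathcal U(Q)=\{x\mid (y,\ell+1)\in Q\text{ for some }y\subseteq x\},$$
$$\mathcal D(Q)=\{x\mid (y,\ell)\in Q\text{ for some }y\supseteq x\}.$$
Then $\mathcal U(Q)$ is an up-set containing $F$, and $\mathcal D(Q)$ is a down-set containing $2^V\setminus F$. Their intersection plays the role of the doubled convex set in Day's construction [5]. Let $\partial Q$ be the set of elements that are minimal or maximal in $\mathcal U(Q)\cap\mathcal D(Q)$.

**Lemma 9.** $|\partial Q|\le s(Q)$.

*Proof.* Let $a$ be minimal in the intersection. Since $\mathcal D(Q)$ is a down-set, $a$ is minimal in $\mathcal U(Q)$. Hence $(a,\ell+1)\in Q$, and every element of $Q$ strictly below it has level at most $\ell$. Choose $y\supseteq a$ with $(y,\ell)\in Q$. Lemma 3, applied to $p=(a,\ell+1)$ and $p'=(y,\ell)$, gives $(a,\ell+1)\in\mathcal J(Q)$. Dually, $(a,\ell)\in\mathcal M(Q)$ whenever $a$ is maximal. ∎

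Along a removal sequence, the intersection shrinks from $2^V$ to the empty set. We measure its progress on a grid. Let $Z$ be the set of tuples $z=(z_1,\dots,z_m)$ with $z_i\subseteq W_i$ and $|z_i|=k$. Thus $|Z|=q^m$, where $q=\binom{2k}k$.

**Definition 10.** A set $y\subseteq V$ is a *witness* for $z\in Z$, of type $(c,i,j)$ with $c\in\{0,1\}$ and $i\ne j$, if
$$|y_i|>k,\qquad y_j=\varnothing,\qquad y_h=z_h\ \text{ for }h\notin\{i,j\},\qquad y\setminus W=T\cup\{\alpha_j^c,\beta_i^{1-c}\}.$$
The tuple $z$ is *alive* in $Q$ if it has a witness in $\mathcal D(Q)$. It is *exceptional* for $Q$ if some $a\in\partial Q$ satisfies $a_h\ne z_h$ for at most three indices $h$.

A witness of type $(c,i,j)$ satisfies $(\mathrm I_c)$ and $(\mathrm{II}_{1-c})$, so it belongs to $F$. The next lemma is the main step. It shows that a tuple which is alive and not exceptional keeps all its neighbours alive.

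**Lemma 11.** *Let $P\subseteq Q'\subseteq Q\subseteq L$ with $|Q\setminus Q'|=1$. Suppose that $z$ is alive in $Q$ and is exceptional for neither $Q$ nor $Q'$. Then every $z'\in Z$ that differs from $z$ in at most one coordinate is alive in $Q'$.*

*Proof.* Let $z'$ agree with $z$ outside the coordinate $r$. Let $y\in\mathcal D(Q)$ be a witness for $z$ of type $(c,i,j)$. The index $r$ may equal $i$ or $j$.

*First, we find a set in $\mathcal U(Q)\setminus F$.* Since $y\in F\subseteq\mathcal U(Q)$, it contains a minimal element $a$ of $\mathcal U(Q)\cap\mathcal D(Q)$. As $z$ is not exceptional for $Q$, there is $j'\notin\{i,j,r\}$ with $a_{j'}\ne z_{j'}$. Since $a_{j'}\subseteq y_{j'}=z_{j'}$, we have $|a_{j'}|<k$. Define $x$ by
$$x_i=W_i,\qquad x_r=W_r,\qquad x_{j'}=a_{j'},\qquad x_h=z_h\ \text{ for }h\notin\{i,r,j'\},$$
$$x\setminus W=(V\setminus W)\setminus\{\alpha_{j'}^c,\beta_i^c,\beta_r^c\}.$$
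We have $a_h\subseteq x_h$ for all $h$. Also $y\setminus W\subseteq x$, because $j\ne j'$. Hence $a\subseteq x$, and so $x\in\mathcal U(Q)$.

Condition $(\mathrm I_c)$ fails for $x$ at $j'$. Condition $(\mathrm{II}_c)$ also fails, because $|x_h|>k$ only for $h\in\{i,r\}$. Thus $x\notin F$, and consequently $x\in\mathcal D(Q')$.

*Second, we find a witness for $z'$.* Put $Q''=Q'$ if the removed element has level $\ell$, and $Q''=Q$ otherwise. In both cases,
$$\mathcal U(Q'')=\mathcal U(Q)\quad\text{and}\quad\mathcal D(Q'')=\mathcal D(Q').$$
Therefore $x$ is contained in a maximal element $\bar a$ of $\mathcal U(Q'')\cap\mathcal D(Q'')$. As $z$ is not exceptional for $Q''$, there is $i'\notin\{i,r,j'\}$ with $\bar a_{i'}\ne z_{i'}$. Since $\bar a_{i'}\supseteq x_{i'}=z_{i'}$, we have $|\bar a_{i'}|>k$. Define $y'$ by
$$y'_{i'}=\bar a_{i'},\qquad y'_{j'}=\varnothing,\qquad y'_h=z'_h\ \text{ for }h\notin\{i',j'\},\qquad y'\setminus W=T\cup\{\alpha_{j'}^{1-c},\beta_{i'}^c\}.$$
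This is a witness for $z'$ of type $(1-c,i',j')$.

For $h\ne i'$ we have $y'_h\subseteq x_h$, because $x_i=W_i$, $x_r=W_r$, and $z'$ agrees with $z$ outside $r$. Also $y'\setminus W\subseteq x$, because $i'\notin\{i,r\}$. Hence $y'\subseteq\bar a$, and so $y'\in\mathcal D(Q')$. ∎

We now count the exceptional tuples by the method of canonical paths [9].

**Proposition 12.** *If $P$ satisfies (2), then $w(L,P)\ge q^{m-3}/(2m^4)$.*

*Proof.* Consider a removal sequence of width $w$. Every tuple is alive in $L$. No tuple is alive in $P$, since $\mathcal D(P)=2^V\setminus F$. Hence there are consecutive terms $Q,Q'$ such that more than half of the tuples are alive in $Q$ and at most half are alive in $Q'$. A tuple alive in a set is alive in every larger set, so $Q'$ is obtained from $Q$ by removing one element.

By Lemma 9, the proportion of tuples that are exceptional for $Q$ or for $Q'$ is at most
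$$\eta=2w\binom m3q^{3-m}.$$
Choose $z,z'\in Z$ independently and uniformly. For $0\le h\le m$, the tuple
$$z^{(h)}=(z'_1,\dots,z'_h,z_{h+1},\dots,z_m)$$
is uniformly distributed.

With probability at least $1/4$, the tuple $z$ is alive in $Q$ and $z'$ is not alive in $Q'$. In that event, one of $z^{(0)},\dots,z^{(m-1)}$ is exceptional for $Q$ or $Q'$. Otherwise, Lemma 11 would show successively that $z^{(1)},\dots,z^{(m)}=z'$ are alive in $Q'$, and hence in $Q$.

It follows that $m\eta\ge1/4$. Since $8m\binom m3\le2m^4$, the bound follows. ∎

**Theorem 13.** *Let $k\ge1$, $m\ge4$ and $n\ge(2k+6)m+2$. There are a context $(A,B,R)$ and a set $D\subseteq A$ with*
$$|D|=n,\qquad|A|\le2n+2m4^k,\qquad|B|\le n+2m^216^k$$
*such that the following hold for $\delta=\delta_D$.*

1. *The reduced lattice $L$ is distributive and $s(L)=2n$.*
2. *The quotient is a Boolean lattice and $s(P_\delta)=2n-2$.*
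3. *Every block has at most two elements.*
4. *Every removal sequence for $P_\delta$ has width at least*
$$\frac1{2m^4}\binom{2k}k^{m-3}.$$
*The same bound holds for the set of least elements of the blocks.*

*Proof.* Take $|V|=n-2$ and apply Proposition 6 to the description given by Lemma 8. The context has $n+2+|\mathcal K|$ attributes and $n+|\mathcal G|+|\Phi|$ objects. Items 1–3 follow from Proposition 6, and item 4 is Proposition 12. ∎

**Corollary 14.** *There are contexts with $|D|=n$ that satisfy items 1–3 of Theorem 13 and have either of the following properties.*

1. *For all large $n$, we have $|A|\le n^2$, $|B|\le n^3$ and*
$$w(L,P_\delta)\ge2^{\,n-O(n\log\log n/\log n)}.$$
2. *For any fixed $\varepsilon\in(0,1)$ and all large $n$, we have $|A|=O_\varepsilon(n)$, $|B|=O_\varepsilon(n^2)$ and $w(L,P_\delta)\ge(2-\varepsilon)^n$.*

*Proof.* Put $m=\lfloor(n-2)/(2k+6)\rfloor$. Since $\binom{2k}k\ge4^k/(2k+1)$, Theorem 13 gives
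$$\log_2w(L,P_\delta)\ge n-O\!\left(\frac{n\log(2k+1)}k+k+\log n\right).$$
For item 1, take $k=\lfloor\frac14\log_2n\rfloor$, so that $16^k\le n$. For item 2, take $k$ to be a sufficiently large constant. ∎

By (1), the exponent in item 1 is optimal up to lower-order terms.

### 4.2. Removing several concepts at once

One might try to improve the algorithms of [3] by removing many concepts in each step. Suppose that we keep the attributes and replace the objects by any others whose attribute sets are intents of the current lattice $K$. The new lattice is then a join-closed subset of $K$. Dually, rewriting the attributes gives a meet-closed subset. We call the passage from $K$ to a join-closed or meet-closed subset a *one-sided step*.

Every one-sided step can be divided into single removals at a linear cost. The proof uses the lexicographic order on subsets, known in FCA as the lectic order [7].

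**Lemma 15.** *Let $K'$ be a join-closed subset of a finite lattice $K$. Then $K'$ can be reached from $K$ by successively removing a join-irreducible element of the current lattice, in such a way that every lattice $N$ in the sequence satisfies*
$$|\mathcal J(N)|\le2\bigl(|\mathcal J(K)|+|\mathcal J(K')|\bigr),\qquad|\mathcal M(N)|\le|\mathcal M(K)|.$$
*The dual statement holds for meet-closed subsets.*

*Proof.* Write $\langle H\rangle$ for the set of joins of subsets of $H\subseteq K$. Let $G=\mathcal J(K)\cup\mathcal J(K')$. Then $K=\langle G\rangle$ and $K'=\langle\mathcal J(K')\rangle$. We discard the generators outside $\mathcal J(K')$ one by one. It is thus enough to pass from $\langle H\cup\{g\}\rangle$ to $\langle H\rangle$, where $H=\{g_0,\dots,g_{h-1}\}$ and $h<|G|$.

For $0\le\nu<2^h$, let $S_\nu$ be the set of positions of the ones in the binary expansion of $\nu$. Put
$$x_\nu=g\vee\bigvee_{i\in S_\nu}g_i,\qquad N_\nu=\langle H\rangle\cup\{x_\mu\mid\nu\le\mu<2^h\},$$
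and let $N_{2^h}=\langle H\rangle$. Then $N_0=\langle H\cup\{g\}\rangle$.

Each $N_\nu$ is join-closed, because $S_\mu\subseteq S_{\mu'}$ implies $\mu\le\mu'$. Moreover, $N_\nu\setminus N_{\nu+1}\subseteq\{x_\nu\}$. If the two sets differ, then $x_\nu$ is join-irreducible in $N_\nu$, since $N_{\nu+1}$ is join-closed.

Let $\mu>\nu$, and let $i$ be the highest position in which their expansions differ. Then $S_\mu$ contains $\{i\}\cup\{j\in S_\nu\mid j>i\}$, which is itself $S_{\mu'}$ for some $\mu'>\nu$. There are at most $h$ such indices $\mu'$. Hence $N_\nu$ is generated by $H$, by $x_\nu$ and by at most $h$ elements $x_{\mu'}$. This gives $|\mathcal J(N_\nu)|\le2h+1\le2|G|$.

Finally, let $N$ be any join-closed subset of $K$. For $y\in K$, let $y^\circ$ be the greatest element of $N$ below or equal to $y$. Each $x\in N$ is the meet in $K$ of the elements $y\in\mathcal M(K)$ above it, and these satisfy $x\le y^\circ\le y$. Thus $\{y^\circ\mid y\in\mathcal M(K)\}$ is meet-dense in $N$, and $|\mathcal M(N)|\le|\mathcal M(K)|$. ∎

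**Corollary 16.** *For the contexts of Theorem 13, every sequence of one-sided steps $L=K_0\supseteq K_1\supseteq\dots\supseteq K_t=P_\delta$ contains a lattice of size at least $\binom{2k}k^{m-3}/(8m^4)$.*

*Proof.* Lemma 15 refines the sequence to a removal sequence of width at most $4\max_is(K_i)$. Now apply Theorem 13. ∎

### 4.3. Keeping other concepts

By Theorem 13, the least elements of the blocks can be as costly as the greatest ones. The following choice avoids the problem in every finite context.

Let $\delta\supseteq\rho_D$ be any local congruence on $\mathcal C(A,B,R)$, and put $J=\mathcal J(P_\delta)$. For $u\in\mathrm{DM}(P_\delta)$, define
$$u^*=\bigvee\{j\in J\mid j\le u\},$$
where the comparison is made in $\mathrm{DM}(P_\delta)$ and the join is taken in $L$. Let $P_\delta^*=\{p^*\mid p\in P_\delta\}$.

**Lemma 17.** *The map $u\mapsto u^*$ is an order embedding of $\mathrm{DM}(P_\delta)$ into $L$. Every $p\in P_\delta$ lies in the same block as $p^*$. Consequently, $P_\delta^*$ is a faithful transversal.*

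*Proof.* We claim that, for $j\in J$,
$$j\le u^*\text{ in }L\iff j\le u\text{ in }\mathrm{DM}(P_\delta).\tag{3}$$
The implication from right to left is immediate. Conversely, let $j\le u^*$. Every $p\in P_\delta$ with $p\ge u$ satisfies $p\ge u^*\ge j$. Since $P_\delta$ is meet-dense in its completion, $j\le u$. As $J$ is join-dense, (3) shows that the map is an order embedding.

We have $\bot^*=\bot$. Now let $p\in P_\delta\setminus\{\bot\}$, so that some $j\in J$ satisfies $j\le p^*$. If $p^*$ were in the block of $\bot$, convexity would place $j$ in that block too. This is impossible, because $j\in P_\delta\setminus\{\bot\}$.

Hence the greatest element $p'$ of the block of $p^*$ belongs to $P_\delta$. Every $j\in J$ with $j\le p$ satisfies $j\le p^*\le p'$, so $p\le p'$ by join-density. We obtain $p^*\le p\le p'$, and convexity places $p$ in the block of $p^*$. ∎

**Theorem 18.** *Let $(A,B,R)$ be a finite context, let $D\subseteq A$, and let $\delta\supseteq\rho_D$ be a local congruence. There are two one-sided steps $L\supseteq K_1\supseteq K_2$ such that*
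$$P_\delta^*\subseteq K_2\cong\mathrm{DM}(P_\delta),\qquad s(K_1)\le|\mathcal J(P_\delta)|+|\mathcal M(L)|.$$
*Moreover, $K_2$ can be reached by removing first join-irreducible and then meet-irreducible elements, one at a time, through lattices of size at most $2(s(L)+s(P_\delta))$. In particular,*
$$w(L,P_\delta^*)\le2\bigl(s(L)+s(P_\delta)\bigr).$$

*Proof.* Let $K_1$ be the set of joins in $L$ of subsets of $J$, and let $K_2=\{u^*\mid u\in\mathrm{DM}(P_\delta)\}$. Then $K_1$ is join-closed in $L$, and $K_2\cong\mathrm{DM}(P_\delta)$ by Lemma 17.

The meet in $K_1$ of a family $(u_i^*)$ is the join of the elements of $J$ that lie below all its members. By (3), it equals $(\bigwedge_iu_i)^*$. This also holds for the empty family, so $K_2$ is meet-closed in $K_1$.

We have $|\mathcal J(K_1)|\le|J|$ by construction, and $|\mathcal M(K_1)|\le|\mathcal M(L)|$ by Lemma 15. Apply that lemma to $L\supseteq K_1$, and its dual to $K_1\supseteq K_2$. Every lattice $N$ obtained satisfies
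$$|\mathcal J(N)|\le2\bigl(|\mathcal J(L)|+|\mathcal J(P_\delta)|\bigr),\qquad|\mathcal M(N)|\le2\bigl(|\mathcal M(L)|+|\mathcal M(P_\delta)|\bigr).$$
Finally, $P_\delta^*$ is join-dense and meet-dense in $K_2$. The elements of $K_2\setminus P_\delta^*$ can therefore be removed in any order without changing the completion. ∎

By (1), this bound is within a factor of four of the least width for any faithful transversal. It bounds the contexts themselves, provided that repeated and reducible objects and attributes are discarded after each step.

**Example 19.** In the contexts of Corollary 14(1), the set $J$ consists of $(\varnothing,2)$ and the pairs $(\{v\},0)$. Hence $P_\delta^*=2^V\times\{0,2\}$. This transversal takes the lower element of the two-element block when $x\in F$, and the upper element when $x\notin F$. For the same dataset and the same local congruence, we obtain
$$w(L,P_\delta)=2^{n-o(n)}\qquad\text{and}\qquad w(L,P_\delta^*)<8n.\qquad∎$$

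## 5. Conclusions and future work

We have shown that, when the greatest concepts of the classes are kept, the worst-case size of the intermediate contexts is $2^{n-o(n)}$ for $n$ selected attributes. This holds under the best order of removal, even for datasets of polynomial size with a Boolean quotient. It is not avoided by keeping the least reduced concepts of the classes, or by taking larger one-sided steps. With the representatives $p^*$, on the other hand, linear size is always attainable.

These results concern the size of the contexts. The lower bound applies to procedures that keep the stated representatives throughout, and does not restrict other ways of computing the quotient. The upper bound uses the irreducible elements of the completed quotient, and gives no estimate of the time needed to find them.

Two questions remain open. The first is whether the loss $O(n\log\log n/\log n)$ in the exponent can be reduced to $O(\log n)$ for datasets of polynomial size. The second is whether an exponential lower bound holds when only a bounded number of attributes is discarded, since in our construction that number grows with $n$.
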